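# AN INTEGRAL TEST FOR STRONG CONVERGENCE OF AN ITERATIVE SCHEME FOR EVEN EQUILIBRIUM PROBLEMS AND LINEAR ASYMPTOTICALLY $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Wang and Su alternates the resolvent of an equilibrium problem with averaged powers $S^n$ of an asymptotically $k$-strict pseudo-contractive mapping. We study its strong convergence, without compactness, when the bifunction is even and $S$ is linear with numerical range in a region $\varphi(|1-z|)\le 1-|z|$, where $\varphi$ is a convex gauge. Under the usual control conditions and with bounded proximal parameters, the scheme converges strongly for all such data if and only if
$$\int_0\frac{\varphi(s)}{s^2\log(1/s)}\,ds=\infty .$$
If the integral is finite, then for any admissible parameters of bounded variation, strong convergence fails for a normal contraction and a bifunction given by a compact skew-adjoint operator. The same failure occurs for the shift on complex $\ell^2$.

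*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 47A12.

*Key words and phrases.* Equilibrium problem, asymptotically $k$-strict pseudo-contractive mapping, strong convergence, numerical range, even bifunction.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $F:C\times C\to\mathbb R$, we write $EP(F)$ for the set of solutions $x\in C$ of the equilibrium problem
$$F(x,y)\ge 0\quad\text{for all }y\in C. \tag{1.1}$$
We call $F$ *even* if $C=-C$ and $F(-x,-y)=F(x,y)$. The basic examples are $\langle Ax,y-x\rangle$ with $A$ odd, and $f(y)-f(x)$ with $f$ even.

A mapping $S$, with fixed point set $F(S)$, is *asymptotically $k$-strict pseudo-contractive*, where $0\le k<1$, if there are numbers $0\le\gamma_n\to0$ with
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2 \tag{1.2}$$
for all $x,y$ and $n\ge 1$. Every nonexpansive mapping has this property with $k=\gamma_n=0$.

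To approximate a point of $F(S)\cap EP(F)$, Wang and Su [14] start from $x_1\in H$ and use the scheme
$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ x_{n+1}=\alpha_nu_n+(1-\alpha_n)S^nu_n .\end{cases} \tag{1.3}$$
It is obtained from a scheme of Ceng, Al-Homidan, Ansari and Yao [6] by putting $S^n$ in place of $S$. The general conclusion in [14] is weak convergence. For strong convergence it is assumed there that $S$ is semicompact, or that $\liminf_n d(x_n,F(S)\cap EP(F))=0$.

The other classical route to strong convergence is symmetry. Bruck [5] used it for even convex functions. Baillon, Bruck and Reich [3] proved that the iterates of an odd, asymptotically regular, nonexpansive mapping converge strongly. Hence the scheme of [6], with constant parameters, converges strongly whenever $F$ is even and $S$ is linear and nonexpansive.

Two recent results allow the operator to change from step to step. Bartz, Bauschke and Gao [4] treat linear Krasnosel'skiĭ–Mann iterations with variable parameters, where the factors commute. Ando, Miyamoto and Ozawa [1] treat products of a decreasing sequence of positive contractions. The factors of (1.3) in general neither commute nor are self-adjoint. This leads to the following question.

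*Does symmetry still force strong convergence after $S$ has been replaced by $S^n$?*

We show that the answer depends on how the numerical range of $S$ approaches the point $1$. By a *gauge* we mean a continuous convex function $\varphi$ on $[0,2]$ with $\varphi(0)=0$ and $0<\varphi(s)\le s$ for $s>0$. Put
$$\Omega_\varphi=\{z\in\mathbb C:\ |z|\le1,\ \varphi(|1-z|)\le1-|z|\}. \tag{1.4}$$
Linear gauges give Stolz regions, and gauges with $\varphi(s)=o(s)$ give regions tangent to the unit circle. For linear $S$ with numerical range in $\Omega_\varphi$, even $F$ and bounded $\{r_n\}$, we prove that the exact condition for strong convergence over this class is
$$\int_0^{1/2}\frac{\varphi(s)}{s^2\log(1/s)}\,ds=\infty. \tag{1.5}$$
For instance, if $\varphi(s)=s/(\log\log(1/s))^p$ near $0$, the condition is $p\le1$.

Sufficiency is proved in Section 3. There $S$ need not be normal or nonexpansive, and the resolvent of $F$ need not be linear. Necessity is proved in Section 4, already for constant parameters. The threshold belongs to equilibrium problems proper: for minimization of an even convex function, a strictly weaker condition suffices.

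Several ideas in the proofs come from earlier work. Following the inner product of a trajectory with its translate goes back to [3]. Selecting good times by Hardy's inequality is modelled on the work of Jones [10] and Temlyakov [13] on greedy algorithms. The partial fraction identity in Lemma 2.3 is the one behind Pearcy's proof of the power inequality [12]. Steering a vector along an orthonormal sequence with summable loss is the plan of the examples of Hundal [9] and of Kopecká and Paszkiewicz [11]. We do the steering by what physicists call adiabatic elimination.

## 2. Preliminaries

The letter $c$ denotes positive constants which may change from line to line. We write $t_n=1-\alpha_n$. For a gauge $\varphi$ we put $\kappa(s)=\varphi(s)/s$. The function $\kappa$ is nondecreasing with values in $(0,1]$. The set $\Omega_\varphi$ is compact and convex, and it meets the unit circle only at $1$.

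For a bounded linear operator $S$ on $H$, $W(S)$ denotes the numerical range of its complexification.

Bifunctions are subject to the standard conditions:

- $(A_1)$ $F(x,x)=0$;
- $(A_2)$ $F(x,y)+F(y,x)\le0$;
- $(A_3)$ $\limsup_{\lambda\downarrow0}F(\lambda z+(1-\lambda)x,y)\le F(x,y)$;
- $(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([7]). *Under $(A_1)$–$(A_4)$, for each $x_n\in H$ and $r_n>0$, exactly one $u_n\in C$ satisfies the first line of (1.3).*

If $C=H$ and $F(x,y)=\langle Ax,y-x\rangle$ with $A$ bounded, linear and monotone, then $u_n=(I+r_nA)^{-1}x_n$.

**Lemma 2.2** (Crouzeix and Palencia [8]). *If $R$ is a rational function without poles in the closure of $W(S)$, then $\|R(S)\|\le(1+\sqrt2)\sup_{W(S)}|R|$.*

The next lemma compares different powers of $S$. It is essential that $1/\kappa$ enters only to the first power.

**Lemma 2.3.** *Let $W(S)\subset\Omega_\varphi$. Then $\langle x-S^nx,x\rangle\ge0$ for all $x$ and $n$. Define $E_n(x)\ge0$ by*
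$$E_n(x)^2=\langle x-S^nx,x\rangle+\|x-S^nx\|^2+n^{-2}\|x\|^2 .$$
*There is an absolute constant $c$ such that, for $1\le m,n\le M$ and $x,y\in H$,*
$$|\langle y-S^my,x\rangle|\le\frac{c}{\kappa(M^{-3})}\Big(1+\sqrt{\frac mn}\Big)E_m(y)E_n(x). \tag{2.1}$$

*Proof.* Put $B=I-S$, $\varepsilon=M^{-3}$, $K=1/\kappa(\varepsilon)\ge1$ and $q(v)=\langle Bv,v\rangle+\varepsilon\|v\|^2$.

If $z\in\Omega_\varphi$ and $|1-z|\ge\varepsilon$, then $|1-z|\le K(1-|z|)$. Hence $|\operatorname{Im}z|\le K(1-\operatorname{Re}z+\varepsilon)$ on all of $\Omega_\varphi$. Testing with the vector $v+iw$ gives
$$|\langle Bv,w\rangle-\langle Bw,v\rangle|\le K(q(v)+q(w)).$$
Replace $(v,w)$ by $(\lambda v,w/\lambda)$ and minimize over $\lambda>0$. The symmetric part of $B$ is nonnegative, so the Cauchy–Schwarz inequality applies to it. Together these give
$$|\langle Bv,w\rangle|\le2K\,q(v)^{1/2}q(w)^{1/2}. \tag{2.2}$$

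Let $\mu_n(z)=\frac1n\sum_{j=0}^{n-1}z^j$ and
$$R_n(z)=\frac{1-\mu_n(z)}{1-z^n}=\frac1n\sum_{\omega^n=1,\ \omega\ne1}\frac1{1-\omega z}.$$
The poles of $R_n$ lie outside $\Omega_\varphi$. With $\bar x=\mu_n(S)x$ and $b=x-S^nx$ we have
$$x=\bar x+R_n(S)b,\qquad nB\bar x=b.$$
Since $W(S)$ lies in the closed unit disc, each $I-\omega S$ has nonnegative real part, and so does its inverse. Thus $\langle R_n(S)b,b\rangle\ge0$, and
$$0\le n\langle B\bar x,\bar x\rangle=\langle b,x\rangle-\langle b,R_n(S)b\rangle\le\langle b,x\rangle .$$
This proves the first assertion. Lemma 2.2 gives $\|\bar x\|\le c\|x\|$, and $\varepsilon\le n^{-3}$. Therefore
$$q(\bar x)\le cE_n(x)^2/n. \tag{2.3}$$

Next let $z\in\Omega_\varphi$. If $n|1-z|\le1$, then $|1-\mu_n(z)|\le n|1-z|/2\le1/2$. As $1-z^n=n(1-z)\mu_n(z)$, we get $|R_n(z)|\le1$. If $n|1-z|>1$, then $1-|z|\ge\kappa(1/n)/n$. Hence $|1-z^n|\ge\kappa(1/n)/2$ and $|R_n(z)|\le4K$. By Lemma 2.2, $\|R_n(S)\|\le cK$.

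Finally, with $\bar y=\mu_m(S)y$,
$$\langle y-S^my,x\rangle=m\langle B\bar y,\bar x\rangle+\langle y-S^my,R_n(S)b\rangle .$$
By (2.2) and (2.3), the first term has modulus at most $cK\sqrt{m/n}\,E_m(y)E_n(x)$. The second has modulus at most $cKE_m(y)E_n(x)$. □

## 3. Strong convergence results

We use the following control conditions:

1. $\{\alpha_n\}\subset[\alpha,\beta]$, where $k<\alpha\le\beta<1$;
2. $\sum_n\gamma_n<\infty$;
3. $0<\inf_nr_n\le\sup_nr_n<\infty$.

Apart from the upper bound on $r_n$, they are equivalent to those of [14].

**Theorem 3.1.** *Let $F$ be an even bifunction satisfying $(A_1)$–$(A_4)$. Let $S:H\to H$ be a linear asymptotically $k$-strict pseudo-contractive mapping with $W(S)\subset\Omega_\varphi$, and assume (1)–(3). If the gauge $\varphi$ satisfies (1.5), then for every $x_1\in H$ the sequences $\{x_n\}$ and $\{u_n\}$ in (1.3) converge strongly to the same point of $F(S)\cap EP(F)$.*

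*Proof.* The argument has five steps. Put $a_n=(x_n-u_n)/r_n$ and $b_n=u_n-S^nu_n$. Then
$$F(u_n,y)\ge\langle a_n,y-u_n\rangle\quad(y\in C),\qquad x_{n+1}-x_n=-r_na_n-t_nb_n. \tag{3.1}$$

**Step 1.** *The limit $\ell=\lim_n\|x_n\|$ exists, and $\sum_nh_n^2<\infty$, where*
$$h_n=\big(E_n(u_n)^2+\langle a_n,u_n\rangle+\|a_n\|^2\big)^{1/2}.$$

By evenness and $(A_2)$, $F(u_n,-u_m)+F(u_m,-u_n)\le0$. So (3.1) yields
$$\langle a_n+a_m,u_n+u_m\rangle\ge0. \tag{3.2}$$
In particular $\langle a_n,u_n\rangle\ge0$.

By (1.2) with $y=0$, the number $p_n=2\langle b_n,u_n\rangle+\gamma_n\|u_n\|^2$ satisfies $p_n\ge(1-k)\|b_n\|^2$. Expanding squares, we find
$$\|u_n\|^2=\|x_n\|^2-2r_n\langle a_n,u_n\rangle-r_n^2\|a_n\|^2,$$
$$\|x_{n+1}\|^2\le(1+\gamma_n)\|u_n\|^2-t_n\frac{\alpha_n-k}{1-k}\,p_n .$$
Conditions (1)–(3) now show that $\|x_n\|$ converges and that $p_n$, $\langle a_n,u_n\rangle$ and $\|a_n\|^2$ are summable. The claim follows.

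**Step 2.** *A differential inequality for the trajectory and its translate.*

Let $\tau_1=1$ and $\tau_{n+1}=\tau_n+r_n$, so that $\tau_n/n$ is bounded above and away from zero. Let $X:[1,\infty)\to H$ be affine on each $[\tau_n,\tau_{n+1}]$ with $X(\tau_n)=x_n$. Put $h(\tau)=h_n$ on $[\tau_n,\tau_{n+1})$. Then $h\in L^2(1,\infty)$, and in the interior of the $n$th interval
$$X'=-a_n-\frac{t_n}{r_n}b_n,\qquad\|X'\|+\|X-u_n\|\le ch_n. \tag{3.3}$$
In particular $\|X(\tau)\|\to\ell$.

Let $s$ be large and $1\le\tau\le s^2$. Suppose that $\tau$ lies in the $n$th interval and $\tau+s$ in the $m$th. Then $n\le m\le s^{7/3}$ and $m/n\le c(1+s/\tau)$. By (3.3), for almost every $\tau$,
$$\frac d{d\tau}\langle X(\tau),X(\tau+s)\rangle\le-\langle a_n,u_m\rangle-\langle a_m,u_n\rangle+c|\langle b_n,u_m\rangle|+c|\langle b_m,u_n\rangle|+ch_nh_m .$$
Apply (3.2) to the first two terms, and Lemma 2.3 with $M=\lfloor s^{7/3}\rfloor$ to the next two. We obtain
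$$\frac d{d\tau}\langle X(\tau),X(\tau+s)\rangle\le h(\tau)^2+h(\tau+s)^2+\frac c{\kappa(s^{-7})}\sqrt{1+\frac s\tau}\;h(\tau)h(\tau+s). \tag{3.4}$$

**Step 3.** *Put*
$$\Phi(s)=\int_1^{s^2}\sqrt{1+\frac s\tau}\;h(\tau)h(\tau+s)\,d\tau .$$
*There is a sequence $s_i\to\infty$ with $\Phi(s_i)/\kappa(s_i^{-7})\to0$.*

We first show that
$$\int_2^\infty\frac{\Phi(s)}{s\log s}\,ds<\infty. \tag{3.5}$$
For $s\ge2$, the part of $\Phi(s)$ with $\tau\ge s$ is at most $\sqrt2\int_s^{s^3}h^2$. By Fubini's theorem, its contribution to (3.5) is at most $\sqrt2\,(\log3)\int h^2$.

In the part with $\tau\le s$, put $\tau'=\tau+s$, so that $s\le\tau'\le2s\le s^2$. The contribution of this part to (3.5) is at most
$$4\int_1^\infty\frac{h(\tau')}{\sqrt{\tau'}\,\log\tau'}\int_1^{\tau'}\frac{h(\tau)}{\sqrt\tau}\,d\tau\,d\tau'=4\int_0^\infty\tilde h(\xi)\,\frac1\xi\int_0^\xi\tilde h(\zeta)\,d\zeta\,d\xi,$$
where $\tilde h(\xi)=e^{\xi/2}h(e^\xi)$. Since $\int\tilde h^2=\int h^2$, the Cauchy–Schwarz and Hardy inequalities bound this by $8\int h^2$. Thus (3.5) holds.

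On the other hand, a change of variable in (1.5) gives
$$\int_2^\infty\frac{\kappa(s^{-7})}{s\log s}\,ds=\infty .$$
Comparison with (3.5) proves the claim.

**Step 4.** *The sequence $\{x_n\}$ is Cauchy.*

Among the intervals $[ls_i,(l+1)s_i]$ with $1\le l\le\lfloor s_i\rfloor$, there is one on which the integral of $h^2$ is at most $\lfloor s_i\rfloor^{-1}\int_{s_i}^\infty h^2$. Let $\tau_i^*\in[s_i,s_i^2]$ be its left endpoint. By (3.3) and the Cauchy–Schwarz inequality,
$$\|X(\tau_i^*+s_i)-X(\tau_i^*)\|^2\le c\int_{s_i}^\infty h^2\to0 .$$
Hence $\langle X(\tau_i^*),X(\tau_i^*+s_i)\rangle\to\ell^2$.

Fix $n$, and integrate (3.4) with $s=s_i$ from $\tau_n$ to $\tau_i^*$. By Step 3,
$$\ell^2\le\liminf_i\,\langle x_n,X(\tau_n+s_i)\rangle+2\int_{\tau_n}^\infty h^2 .$$
Also $X(\tau_n+s_i)-X(s_i)\to0$ as $i\to\infty$, by (3.3). Therefore
$$\limsup_i\|x_n-X(s_i)\|^2\le\|x_n\|^2-\ell^2+4\int_{\tau_n}^\infty h^2=:\varepsilon_n^2 ,$$
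where $\varepsilon_n\ge 0$ and $\varepsilon_n\to0$. It follows that $\|x_n-x_m\|\le\varepsilon_n+\varepsilon_m$ for all $m,n$.

**Step 5.** *The limit $p$ of $\{x_n\}$ belongs to $F(S)\cap EP(F)$.*

Since $a_n\to0$, we have $u_n\to p$, and so $p\in C$. The powers of $S$ are bounded by Lemma 2.2, and $b_n\to0$. Hence $S^np\to p$, which gives $Sp=p$.

By $(A_2)$ and (3.1), $F(y,u_n)\le\langle a_n,u_n-y\rangle\to0$. So $F(y,p)\le0$ for all $y\in C$, by $(A_4)$. For $y_\lambda=\lambda y+(1-\lambda)p$ with $0<\lambda\le1$, convexity then gives $0=F(y_\lambda,y_\lambda)\le\lambda F(y_\lambda,y)$. By $(A_3)$, $F(p,y)\ge0$. □

**Corollary 3.2.** *Let $F$ be even and satisfy $(A_1)$–$(A_4)$, and assume (1) with $k=0$, and (3). If $S$ is a positive contraction or a finite product of orthogonal projections, then (1.3) converges strongly to a point of $F(S)\cap EP(F)$.*

*Proof.* In both cases $S$ is nonexpansive and $W(S)$ lies in a Stolz region; for products of projections see [2, Proposition 4.1]. So Theorem 3.1 applies with a linear gauge. □

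For comparison with Section 4, we record that minimization problems need less than (1.5). We do not claim that the following condition is sharp.

**Proposition 3.3.** *Suppose that $F(x,y)=f(y)-f(x)$, where $f$ is even, convex and lower semicontinuous on $C=-C$. Then Theorem 3.1 remains true with (1.5) replaced by $\int_0^1\varphi(s)s^{-2}\,ds=\infty$.*

*Proof.* Steps 1 and 5 above do not use (1.5). Normalize $f(0)=0$, so that $f\ge0$. Taking $y=0$ in (3.1) gives $f(u_m)\le h_m^2$. Taking $y=-u_m$ then gives $-\langle a_j,u_m\rangle\le h_j^2+h_m^2$. By (3.1) and Lemma 2.3, for $m>n$,
$$\langle x_m-x_n,u_m\rangle\le c\sum_{j\ge n}h_j^2+\frac{cD_m}{\kappa(m^{-3})},\qquad D_m=mh_m^2+h_m\sum_{j\le m}h_j .$$
Hardy's inequality gives $\sum D_m/m<\infty$, whereas $\sum\kappa(m^{-3})/m=\infty$. Hence $D_m/\kappa(m^{-3})\to0$ along a subsequence $m_i$. Since $\langle x_m,u_m\rangle\to\ell^2$, Step 4 can be completed with $u_{m_i}$ in place of $X(s_i)$. □

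## 4. Necessary and sufficient conditions

In Theorem 4.1, $H$ is a complex Hilbert space regarded as a real one, and $\langle\cdot,\cdot\rangle$ is the real part of its inner product. Adjoints refer to the real structure.

For a complex-linear operator $S$, the *left essential spectrum* $\sigma_{le}(S)$ consists of those $\lambda$ for which $(S-\lambda)\xi_l\to0$ along some weakly null sequence of unit vectors. It is a closed set. The vectors $\xi_l$ can be taken orthogonal to any given finite-dimensional subspace.

**Theorem 4.1.** *Let $\varphi$ be a gauge for which (1.5) fails. Let $S$ be a complex-linear contraction such that, for every sufficiently small $s>0$, there is $\lambda\in\sigma_{le}(S)$ with*
$$|1-\lambda|=s,\qquad1-|\lambda|\le\varphi(s). \tag{4.1}$$
*Let $\{\alpha_n\}$ and $\{r_n\}$ be sequences of bounded variation satisfying (1) and (3). Then there are a compact skew-adjoint real-linear operator $A$ and a point $x_1\in H$ such that, for $C=H$ and $F(x,y)=\langle Ax,y-x\rangle$, neither sequence in (1.3) has a strongly convergent subsequence.*

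*Proof.* We construct, in five steps, a weakly null sequence $\{y_n\}$ which satisfies the recursion for $\{u_n\}$ up to a small total error. All indices $j,m$ are at least $j_0$, a large integer to be fixed at the end. The constants $c$ do not depend on $j_0$.

**Step 1.** *Choice of approximate eigenvectors.*

Put
$$N_j=\lceil\exp((4/3)^j)\rceil,\qquad\theta_j=N_j^{-2},\qquad\eta_j=\kappa(\theta_j)+\theta_j .$$
For large $j$ we have $N_{j+2}\le N_j^2$. The integral of $1/(s\log(1/s))$ over $[\theta_j,\theta_{j-1}]$ tends to $\log(4/3)$. Since $\kappa$ is nondecreasing and (1.5) fails,
$$\sum_j\eta_j<\infty. \tag{4.2}$$

Choose $\lambda_j\in\sigma_{le}(S)$ satisfying (4.1) with $s=\theta_j$. Since $\sigma_{le}(S)$ is closed, it also contains $1$. So we can choose inductively a complex orthonormal family $\{e_j,\xi_j\}$ with
$$\|Se_j-e_j\|\le N_{j+2}^{-3},\qquad\|S\xi_j-\lambda_j\xi_j\|\le N_{j+2}^{-3}.$$

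Define real-linear isometries $U_j:\mathbb C\to H$ as follows. If $\operatorname{Im}\lambda_j\ge0$, put $U_jz=z\xi_j$. Otherwise put $U_jz=\bar z\xi_j$ and replace $\lambda_j$ by its conjugate. In both cases we now have $\operatorname{Im}\lambda_j\ge0$ and
$$\|S^ne_j-e_j\|\le nN_{j+2}^{-3},\qquad\|S^nU_jz-U_j(\lambda_j^nz)\|\le nN_{j+2}^{-3}|z|. \tag{4.3}$$

By (4.1),
$$0\le\operatorname{Re}(1-\lambda_j)=\tfrac12(1-|\lambda_j|^2+\theta_j^2)\le\theta_j\eta_j .$$
Hence $|1-\lambda_j+i\theta_j|\le2\theta_j\eta_j$. Also $|1-\lambda_j^n-n(1-\lambda_j)|\le n^2\theta_j^2/2$. Therefore, for $1\le n\le N_j^2$,
$$|1-\lambda_j^n|\ge\frac{n\theta_j}2,\qquad\Big|\frac1{1-\lambda_j^n}-\frac i{n\theta_j}\Big|\le1+\frac{2\eta_j}{n\theta_j}. \tag{4.4}$$

**Step 2.** *Definition of $A$.*

Put $\rho_n=r_{n+1}^2/t_n$, and define $\omega_m>0$ by
$$\omega_m\sum_{N_m\le n<N_{m+1}}\frac{\rho_n}n=\frac\pi2 .$$
Let
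$$G_mv=\omega_m\big(\langle v,e_{m+1}\rangle e_m-\langle v,e_m\rangle e_{m+1}\big).$$
For $m<j_0$, set $\omega_m=0$, $e_m=0$ and $G_m=0$. Put
$$\sigma_j=(\omega_j^2+\omega_{j-1}^2)^{1/2},\qquad e_j'=\frac{\omega_je_{j+1}+\omega_{j-1}e_{j-1}}{\sigma_j},\qquad J_jv=\langle v,e_j'\rangle+i\langle v,e_j\rangle .$$
Then $\sigma_j\le c(3/4)^j$, and so $\sigma_j\log N_{j+2}\le c$. Since $J_j^*(a+ib)=ae_j'+be_j$, a direct computation gives
$$\sigma_jJ_j^*(iJ_jv)=(G_j-G_{j-1})v. \tag{4.5}$$

With $g_j=\sqrt{\sigma_j\theta_j}=\sqrt{\sigma_j}/N_j$, define
$$A=\sum_jg_j\,(U_jJ_j-J_j^*U_j^*).$$
The series converges in norm, so $A$ is compact and skew-adjoint, and $\|A\|\le c$.

**Step 3.** *Definition of $\{y_n\}$.*

Let $v_n=e_{j_0}$ for $n\le N_{j_0}$, and
$$v_{n+1}=\exp\Big(-\frac{\rho_n}nG_m\Big)v_n\qquad(N_m\le n<N_{m+1}).$$
As $n$ runs from $N_m$ to $N_{m+1}$, the unit vector $v_n$ makes a quarter turn from $e_m$ to $e_{m+1}$. We have $\|v_{n+1}-v_n\|\le c/n$. Moreover, $J_jv_n=0$ for $n\ge N_{j+2}$.

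Put
$$z_{n,j}=-\frac{r_{n+1}\,g_j\,J_jv_n}{t_n(1-\lambda_j^n)}\qquad(N_j\le n<N_{j+2}),$$
and $z_{n,j}=0$ for all other $n$. By (4.4),
$$|z_{n,j}|\le c\sqrt{\sigma_j}\,N_j/n\le c\sqrt{\sigma_j}. \tag{4.6}$$
Define $y_n=v_n+\sum_jU_jz_{n,j}$. This sequence is bounded and weakly null, and $\|y_n\|\ge1$.

**Step 4.** *The errors*
$$d_n=y_{n+1}-y_n+r_{n+1}Ay_{n+1}+t_n(I-S^n)y_n$$
*satisfy*
$$\sum_{n\ge1}\|d_n\|\le c\sum_{j\ge j_0}(\sqrt{\sigma_j}+\eta_j+N_j^{-1}). \tag{4.7}$$

We have $Ay_n=\sum_jg_j(U_jJ_jv_n-J_j^*z_{n,j})$. So $d_n$ is the sum of
$$\begin{aligned}
d_n^{(1)}&=\sum_jU_j(z_{n+1,j}-z_{n,j})+r_{n+1}A(y_{n+1}-y_n),\\
d_n^{(2)}&=\sum_jU_j\big(r_{n+1}g_jJ_jv_n+t_n(1-\lambda_j^n)z_{n,j}\big),\\
d_n^{(3)}&=v_{n+1}-v_n-r_{n+1}\sum_jg_jJ_j^*z_{n,j},\\
d_n^{(4)}&=t_n(v_n-S^nv_n)+t_n\sum_j\big(U_j(\lambda_j^nz_{n,j})-S^nU_jz_{n,j}\big).
\end{aligned}$$

*The first term.* Suppose that $n$ and $n+1$ both lie in $[N_j,N_{j+2})$. By (4.4) and $|\lambda_j^{n+1}-\lambda_j^n|\le\theta_j$,
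$$|z_{n+1,j}-z_{n,j}|\le c\sqrt{\sigma_j}\Big(\frac{N_j}{n^2}+\Big|\frac{r_{n+2}}{t_{n+1}}-\frac{r_{n+1}}{t_n}\Big|\Big).$$
The two jumps at the ends of this range are controlled by (4.6). The sequence $r_{n+1}/t_n$ has bounded variation. Hence $\sum_n|z_{n+1,j}-z_{n,j}|\le c\sqrt{\sigma_j}$.

Also $\sum_n|J_j(v_{n+1}-v_n)|\le c$, because $J_jv_n$ changes during at most four quarter turns. Thus
$$\sum_n\|d_n^{(1)}\|\le c\sum_j(\sqrt{\sigma_j}+g_j)\le c\sum_j\sqrt{\sigma_j}.$$

*The second term.* Its $j$th summand vanishes for $N_j\le n<N_{j+2}$ by the definition of $z_{n,j}$. It vanishes for $n\ge N_{j+2}$ because $J_jv_n=0$. Thus
$$\sum_n\|d_n^{(2)}\|\le c\sum_jg_jN_j=c\sum_j\sqrt{\sigma_j}.$$

*The third term.* It vanishes for $n<N_{j_0}$. For $N_m\le n<N_{m+1}$, only $j=m-1$ and $j=m$ contribute. By (4.4) and (4.5),
$$-r_{n+1}\sum_jg_jJ_j^*z_{n,j}=\rho_n\sum_{j=m-1}^mg_j^2J_j^*\Big(\frac{J_jv_n}{1-\lambda_j^n}\Big)=\frac{\rho_n}n(G_m-G_{m-2})v_n+w_n,$$
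where $\|w_n\|\le c\sum_{j=m-1}^m(\sigma_j\theta_j+\sigma_j\eta_j/n)$. A term with $j<j_0$ is omitted.

Now $G_{m-2}v_n=0$, and $\|v_{n+1}-v_n+\frac{\rho_n}nG_mv_n\|\le c/n^2$. Using $\theta_jN_{j+2}\le1$ and $\sigma_j\log N_{j+2}\le c$, we get
$$\sum_n\|d_n^{(3)}\|\le cN_{j_0}^{-1}+c\sum_j(\sigma_j+\eta_j).$$

*The fourth term.* The vectors $e_j$ and $\xi_j$ occur in $y_n$ only for $n<N_{j+2}$, and with bounded coefficients. By (4.3), $\sum_n\|d_n^{(4)}\|\le c\sum_jN_{j+2}^{-1}$.

This proves (4.7).

**Step 5.** *Comparison with the scheme.*

By (4.2) and (4.7), we can fix $j_0$ so large that $\sum_n\|d_n\|\le1/4$. Take $x_1=(I+r_1A)y_1$, so that $u_1=y_1$. From (1.3) and the definition of $d_n$,
$$(I+r_{n+1}A)(y_{n+1}-u_{n+1})=(\alpha_nI+t_nS^n)(y_n-u_n)+d_n .$$
Both $(I+r_{n+1}A)^{-1}$ and $\alpha_nI+t_nS^n$ are contractions. Hence $\|y_n-u_n\|\le1/4$, and so $\langle u_n,y_n\rangle\ge3/4$ for every $n$. Since $\{y_n\}$ is weakly null, $\{u_n\}$ has no strongly convergent subsequence.

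Finally, $\|x_n-u_n\|^2=\|x_n\|^2-\|u_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2\to0$. So the same is true of $\{x_n\}$. □

Theorems 3.1 and 4.1 together give the criterion announced in the introduction.

**Theorem 4.2.** *For a gauge $\varphi$, the following statements are equivalent.*

(i) *Condition (1.5) holds.*

(ii) *Scheme (1.3) converges strongly for every $H$, every $x_1$, every even $F$ satisfying $(A_1)$–$(A_4)$, and every linear asymptotically $k$-strict pseudo-contractive $S$ with $W(S)\subset\Omega_\varphi$, whenever (1)–(3) hold.*

(iii) *Scheme (1.3) with $\alpha_n=1/2$ and $r_n=1$ converges strongly for every $x_1$, whenever $S$ is a normal contraction with $W(S)\subset\Omega_\varphi$, $C=H$, and $F(x,y)=\langle Ax,y-x\rangle$ with $A$ compact and skew-adjoint.*

*Moreover, let $S$ be any one complex-linear contraction with $W(S)\subset\Omega_\varphi$ and $\partial\Omega_\varphi\subset\sigma_{le}(S)$. Then (i) is equivalent to (ii) restricted to this $S$.*

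*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails. For $0<s<1$, the circle $|1-z|=s$ contains $1-s\in\Omega_\varphi$ and $1+s\notin\Omega_\varphi$. So it meets $\partial\Omega_\varphi$, where $1-|z|=\varphi(s)$. Thus Theorem 4.1 applies to every complex-linear contraction with $\partial\Omega_\varphi\subset\sigma_{le}(S)$. This proves the last assertion.

To see that (iii) fails, take the diagonal operator $S$ on complex $\ell^2$ whose eigenvalues form a dense subset of $\Omega_\varphi$, each repeated infinitely often. Then $\sigma_{le}(S)=\Omega_\varphi$. Regarded as a real operator, $S$ has a normal complexification with spectrum $\Omega_\varphi$. By convexity, $W(S)\subset\Omega_\varphi$. □

**Corollary 4.3.** *Let $p>0$, and let $\varphi(s)=s/(\log\log(1/s))^p$ near $0$. Then the statements of Theorem 4.2 hold if and only if $p\le1$.*

**Corollary 4.4.** *Let $S$ be the unilateral or bilateral shift on complex $\ell^2$. For any constant parameters $\alpha_n=\alpha\in(0,1)$ and $r_n=r>0$, there are a compact skew-adjoint real-linear $A$ and a point $x_1$ for which (1.3), with $F(x,y)=\langle Ax,y-x\rangle$, has no strongly convergent subsequence.*

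*Proof.* Here $\sigma_{le}(S)$ is the unit circle. Apply Theorem 4.1 with $\varphi(s)=s^2/2$. □

**Corollary 4.5.** *There is a normal contraction $S$ with the following properties, for $\alpha_n=1/2$ and $r_n=1$. Scheme (1.3) converges strongly from every starting point for every bifunction $f(y)-f(x)$ with $f$ even, convex and lower semicontinuous. It fails to do so for some bifunction $\langle Ax,y-x\rangle$ with $A$ compact and skew-adjoint.*

*Proof.* Take $\varphi(s)=s/\log(1/s)$ near $0$, and the diagonal operator from the proof of Theorem 4.2. The integral in Proposition 3.3 diverges, while the integral in (1.5) converges. Apply Proposition 3.3 and Theorem 4.1. □

## References

[1] H. Ando, Y. Miyamoto, and N. Ozawa, *Proof of the Paszkiewicz conjecture about a product of positive contractions*, arXiv:2405.10770.

[2] C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory **205** (2016), 133–148.

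[3] J.-B. Baillon, R. E. Bruck, and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. **4** (1978), 1–9.

[4] S. Bartz, H. H. Bauschke, and Y. Gao, *Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case*, arXiv:2512.22817.

[5] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.

[6] L.-C. Ceng, S. Al-Homidan, Q. H. Ansari, and J.-C. Yao, *An iterative scheme for equilibrium problems and fixed point problems of strict pseudo-contraction mappings*, J. Comput. Appl. Math. **223** (2009), 967–974.

[7] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[8] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. **38** (2017), 649–655.

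[9] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[10] L. K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), 880–882.

[11] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

[12] C. Pearcy, *An elementary proof of the power inequality for the numerical radius*, Michigan Math. J. **13** (1966), 289–291.

[13] V. N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[14] Z. Wang and Y. Su, *An iterative scheme for equilibrium problems and fixed point problems of asymptotically $k$-strict pseudo-contractive mappings*, Commun. Korean Math. Soc. **25** (2010), no. 1, 69–82.
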